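# Integer multiflows and co-orientable frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the maximum multiflow problem in an undirected graph with integer capacities, where the paths are weighted by an integer metric $\mu$ on the terminals. Karzanov and Manoussakis proved that if $\mu$ is the distance function of $K_{2,r}$, then every inner Eulerian instance has an integer optimal solution.

We determine all integer metrics with this property. Up to a positive factor, they are the submetrics of the *co-orientable frames*, a class of bipartite graphs introduced here. They are also exactly the metrics for which every instance with integer capacities has a half-integer optimal solution. For these metrics, such solutions can be found in strongly polynomial time.

*Key words:* metric, multicommodity flow, frame, 0-extension, Eulerian graph.

## 1. Introduction

Let $G=(V,E)$ be a graph with capacities $c:E\to\mathbb Z_+$, let $T\subseteq V$ be a set of *terminals*, and let $\mu$ be an integer metric on $T$ (zero distances are allowed). A *multiflow* assigns nonnegative weights to paths between distinct terminals so that the paths through each edge $e$ have total weight at most $c(e)$. Write $f_{st}$ for the total weight of its paths from $s$ to $t$. We study the problem:

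(1.1) maximize $\sum\mu(st)f_{st}$ over all multiflows $f$.

Let $\nu^*$ be the maximum, and $\nu$ the maximum over integer multiflows. The function $c$ is *inner Eulerian* if the capacities at each node of $V-T$ have even sum.

Let $\tau$ be the minimum of $\sum_{xy\in E}c(xy)\mu(\rho(x)\rho(y))$ over the maps $\rho:V\to T$ that fix $T$. This is the *minimum 0-extension problem*. Always $\nu\le\nu^*\le\tau$, and $\mu$ is called *minimizable* if $\nu^*=\tau$ for all $G,c$. The distance function of a graph $\Gamma$ is denoted by $d^\Gamma$.

**Theorem 1.1** [13]. *If $\mu=d^{K_{2,r}}$ and $c$ is inner Eulerian, then $\nu=\nu^*=\tau$.*

It was asked in [13] whether this extends to all minimizable metrics. Karzanov [11] later proved that $d^\Gamma$ is minimizable exactly when $\Gamma$ is a *frame*. This is a connected bipartite graph that has no isometric circuit of length six or more and is *orientable*: its edges can be directed so that, in each 4-circuit $v_0v_1v_2v_3$, we have $v_0\to v_1$ if and only if $v_3\to v_2$.

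Say that $\mu$ *embeds* in $\Gamma$ if some map $T\to V(\Gamma)$ multiplies all distances by the same positive number. If $\mu$ embeds in no frame, the denominators needed in (1.1) are unbounded [12, 7]. If it embeds in a frame, Hirai [8] proved that inner Eulerian instances have $1/12$-integer optimal solutions. For the closely related demand graph $K_3+K_3$, a proof of Karzanov's half-integrality conjecture by Li and Liu is reported in [14].

Integer optimal solutions of inner Eulerian instances are known to exist for the all-unit metric [6, 15] and for five terminals [10]. The broadest result of this kind that we know is Hirai's sufficient condition in terms of *sparse* complexes [8]. Here we give a condition that is both necessary and sufficient.

A *folder* of a frame is a maximal complete bipartite subgraph containing a 4-circuit. Each folder is a $K_{2,r}$. Two folders share at most one edge, and we call them *adjacent* if they share one. A *quadrangle* at a node $p$ is a cyclic sequence of four distinct folders in which the consecutive pairs share four distinct edges incident with $p$. We call a frame **co-orientable** if the pairs of adjacent folders can be directed so that

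(1.2) in each quadrangle $F_0F_1F_2F_3$, $\ F_0\to F_1$ if and only if $F_3\to F_2$.

These are parity constraints on pairs of binary choices, so the property can be tested in polynomial time.

*Example 1.* Trees and the graphs $K_{2,r}$ have at most one folder. Hence they are co-orientable.

*Example 2.* Let $M$ be a triangle-free graph with all degrees at least two. Subdivide each edge, and join the subdividing nodes to a new node $p$. The result $\Gamma_M$ is a frame, by (2.2) below. Its folders correspond to the nodes of $M$, and its quadrangles to the 4-circuits of $M$. So $\Gamma_M$ is co-orientable if and only if $M$ is orientable. This fails for $M=K_{3,3}$.

**Theorem 1.2.** *Let $\Gamma$ be a frame and $\mu=d^\Gamma$. If $\Gamma$ is co-orientable, then $\nu=\nu^*=\tau$ for every $G$ and every inner Eulerian $c$. Otherwise some instance with integer capacities has no half-integer optimal multiflow, and doubling its capacities gives $\nu<\nu^*$.*

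**Theorem 1.3.** *For an integer metric $\mu$, the following are equivalent:*

(i) *$\nu=\nu^*$ for every $G$ and every inner Eulerian $c$;*

(ii) *(1.1) has a half-integer optimal solution for every $G$ and every integer $c$;*

(iii) *$\mu$ embeds in a co-orientable frame.*

Section 2 develops the tools on frames, and Theorem 1.2 is proved in Section 3. As in [13], we combine splitting-off with complementary slackness. The use of subdivided frames and of small perturbations of a dual solution follows [12, 8, 9]. The main additional ingredient is an invariant of optimal solutions that comes from (1.2). Section 4 describes the algorithm. Section 5 proves Theorem 1.3 and lists open questions.

## 2. Frames

We use four known facts about a frame $\Gamma$ with a fixed orientation.

(2.1) [1, 11] Any three nodes have a *median*, a node lying on a shortest path between each two of them. Every 4-circuit lies in one folder. Each folder consists of directed paths of length two from its *source* to its *sink*.

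The edges at a node $p$ are called *legs*. The legs belonging to one folder form a *line*, which we identify with that folder. The *link* of $p$ is the incidence graph of its legs and lines.

(2.2) [5] Frames are exactly the connected orientable graphs, glued from edges and folders $K_{2,r}$ along nodes and edges, that become simply connected when the folders are filled in and whose links have no circuits of length less than 8.

(2.3) [1, 2] Frames are absolute retracts of bipartite graphs. That is, let $m$ be an integer metric on a finite set $U$ in which all triangles have even length. Then any distance-preserving map from a subset of $U$ to $\Gamma$ extends to a map from $U$ to $\Gamma$ that increases no distance.

The *cells* of $\Gamma$ are its nodes, edges and folders. Each cell $C$ has a source $C^-$ and a sink $C^+$. The *subdivision* $\Gamma^*$ has the cells as nodes. It has an arc from each node of $\Gamma$ to each edge containing it, and from each edge to each folder containing it.

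(2.4) [12, 9, 4] $\Gamma^*$ is an oriented frame. Its cells are the intervals $[C,C']$ of the inclusion order, and its distance function is
$$d(C,D)=d^\Gamma(C^-,D^-)+d^\Gamma(C^+,D^+).$$

Unless otherwise stated, lengths are measured by $d$. This doubles the distances in $\Gamma$. A node of $\Gamma$ has the same link in $\Gamma^*$ as in $\Gamma$.

**Statement 2.1.** *Let $\Gamma$ be co-orientable. Then so is $\Gamma^*$. Moreover, add to the link of $p\in V(\Gamma)$ a line with two legs, where each of the two is an old leg or a new leg lying in at most one old line. Suppose this creates no circuit shorter than 8 and at most one of length 8. Then the enlarged link is realized in a co-orientable frame containing $\Gamma^*$ isometrically.*

*Proof.* Direct a pair $[v,F],[v,F']$ in the same way as $F,F'$. Direct a pair $[v,F],[v',F]$ in the same way as the edge $vv'$. Condition (1.2) is inherited at a node of $\Gamma$ and is immediate at an edge. At a folder it is the orientability of that folder.

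To create a leg, join a new node to $p$, and also to the sink of the folder of $\Gamma^*$ that is to contain the leg, if there is one. To create the line, join a new sink to the ends of its two legs. This preserves orientability and simple connectivity, and creates no circuits in other links. So (2.2) applies. Each inserted node has one neighbour, or two at distance 2, so old distances are preserved. In the new quadrangle, if any, direct the two pairs containing the new line as (1.2) requires. •

Let $L_p\subseteq V(\Gamma^*)$ be the set of cells containing $p\in V(\Gamma)$. We regard its members as sets of legs: the empty set $0$ (the cell $p$), the single legs, and the lines. Their *ranks* are $0$, $1$ and $2$. Two members *meet* if they have a common leg. By (2.2),

(2.5) three pairwise meeting members of $L_p$ have a common leg.

Put
$$\langle t,x\rangle=\operatorname{rk}(t\cap x),\qquad b_t(x)=\operatorname{rk}x-2\langle t,x\rangle .$$
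The *type* at $p$ of a node $s$ of $\Gamma^*$ is the set of legs $\ell$ with $d(s,\ell)<d(s,p)$. Each member of $L_p$ is its own type.

**Statement 2.2.** *The type $t$ of $s$ at $p$ belongs to $L_p$. Moreover:*

(i) *$d(s,x)=d(s,p)+b_t(x)$ for $x\in L_p$;*

(ii) *$d(s,s')=d(s,p)+d(p,s')$ if and only if the types of $s,s'$ are disjoint;*

(iii) *if $pq$ is an edge of a folder $F$ of $\Gamma$, $t$ meets $F$, and $d(s,q)=d(s,p)+2$, then $s$ has type $F$ at $q$.*

*Proof.* A median of $s$ and two legs of $t$ is a line $x$ with $d(s,x)=d(s,p)-2$. All legs of $x$ then lie in $t$, and (2.5) gives $t=x$.

Formula (i) is now clear unless $x$ is a line different from $t$. In that case $d(s,x)-d(s,p)\in\{0,2\}$. A median of $s,p,x$ shows that the difference is $0$ exactly when $t$ meets $x$. A median of $s,s',p$ gives (ii). In (iii) we have $d(s,F)=d(s,p)=d(s,q)-2$, and (i) applies at $q$. •

The extension in Statement 2.1 does not change the types of old nodes, except that a line may acquire a new leg.

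From now on in this section $\Gamma$ is co-oriented. Fix $\alpha,\beta\in L_p$. Call a pair of disjoint members $s,t\in L_p$ *straight* if $b_s+b_t$ vanishes at both $\alpha$ and $\beta$. Put $\delta(t)=b_t(\alpha)-b_t(\beta)$.

Two meeting members $t,t'$ *conflict* if $|\delta(t)-\delta(t')|=4$. For meeting members we have $|\langle t,x\rangle-\langle t',x\rangle|\le1$. So a conflict means that one of $\alpha,\beta$ overlaps $t$ more than $t'$, and the other overlaps $t'$ more than $t$. In particular, conflicting members are distinct lines.

**Statement 2.3.** *There is a function $H=H_{\alpha\beta}$ on the members of straight pairs, zero when $\alpha=\beta$, such that:*

(i) *$H(s)=-H(t)$ for each straight pair $s,t$;*

(ii) *for meeting $t,t'$, the difference $H(t')-H(t)$ is $0$ if they do not conflict, and is $2$ if they conflict and $t\to t'$.*

*Proof.* There are no conflicts if one of $\alpha,\beta$ contains the other. By (2.5), there are also none if they are legs of one line. In these cases take $H=0$. Up to symmetry, four cases remain.

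(a) *$\alpha,\beta$ are legs in no common line.* Each member of a straight pair contains exactly one of them, so $\delta=\pm2$. Two different conflicting pairs $(t,t')$, $(u,u')$ with $\alpha\in t\cap u$ form a quadrangle $tt'u'u$.

(b) *$\alpha$ is a leg outside the line $\beta$.* Let $k$ be the line through $\alpha$ that meets $\beta$, if it exists. It is unique by (2.5). A straight pair is either $\{t,\beta\}$ with $\alpha\in t$, or $\{k,t'\}$ with $t'$ meeting $\beta$. The values of $\delta$ on $t,k,t',\beta$ are $-3,-1,1,3$. The meeting pairs with opposite signs are $(k,\beta)$ and possibly some pairs $(t,t')$. Each of the latter gives a quadrangle $tt'\beta k$.

(c) *$\alpha,\beta$ are distinct meeting lines.* By (2.5), a straight pair is either $\{t,\beta\}$ with $t$ meeting $\alpha$, or $\{\alpha,t'\}$ with $t'$ meeting $\beta$. Here $\delta=-2$ on $\alpha,t$ and $\delta=2$ on $\beta,t'$. Each meeting pair $(t,t')$ gives a quadrangle $tt'\beta\alpha$.

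In (a)–(c), meeting members conflict exactly when $\delta$ has opposite signs on them. By (1.2), either all conflicts are directed from the negative member to the positive one, or all are directed the other way. So $H=\operatorname{sgn}\delta$ or $H=-\operatorname{sgn}\delta$ works.

(d) *$\alpha,\beta$ are disjoint lines.* The straight pairs are $\{\alpha,\beta\}$ and the pairs of lines meeting both $\alpha$ and $\beta$. Such lines are pairwise disjoint. If there is at most one, take $H=0$. If there are two, they form a quadrangle with $\alpha,\beta$. Put $H=-2$ on its source, $H=2$ on its sink, and $H=0$ on the other two lines. If there are more, (1.2) forces $\alpha\to k\to\beta$ for all such lines $k$, after possibly exchanging $\alpha$ and $\beta$. Put $H(\alpha)=-2$, $H(k)=0$, $H(\beta)=2$. •

A *network over $\Gamma$* is a multigraph with unit capacities in which terminals have degree 1, inner nodes have degree 2 or 4, and each terminal is placed at a node of $\Gamma$. A *potential* extends this placement to all nodes. Its *cost* is the total length of the edges. The minimum cost $\tau$ equals $\nu^*$ by [11], so it depends only on the multigraph and the distances between terminals.

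A *routing* pairs up the edges at each inner node. This splits the network into trails between terminals and closed trails. The *value* of a routing is the sum of the distances between the ends of its open trails. The largest value is $\nu$.

A routing *fits* a potential $\rho$ if its value equals the cost of $\rho$. Equivalently, under $\rho$ each closed trail has length zero and each open trail is *geodesic*, that is, its length is the distance between its ends.

Let $\rho$ be a potential in $\Gamma$. A map $\omega$ from the nodes of the network to $\Gamma^*$ is *near* $\rho$ if $\omega(v)\in L_{\rho(v)}$ for all $v$. The next statement is a variant of the local optimality criterion in [8, 9].

**Statement 2.4.** *Let $\omega$ map the nodes of the network to $\Gamma^*$, with $\omega(s)\in L_{\rho(s)}$ for each terminal $s$. Then, for some $K$, there are maps $\rho_1,\dots,\rho_K$ near $\rho$ such that on the terminals $\rho_K$ agrees with $\omega$ and the others agree with $\rho$, and*
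$$\textstyle\sum_j\operatorname{cost}\rho_j\le (K-1)\operatorname{cost}\rho+\operatorname{cost}\omega .$$

*Proof.* Let $K=2^n$ exceed the diameter of $\Gamma^*$, and subdivide $\Gamma^*$ a further $n$ times. By (2.4), the nodes of the resulting frame are represented by sequences of $K$ nodes of $\Gamma^*$ lying in one cell, and distances add over the coordinates. Every sequence $(p,\dots,p,x)$ with $x\in L_p$ occurs.

Extend $\rho,\omega$ by the identity on $V(\Gamma)$, and put
$$m(u,v)=(K-1)\,d(\rho(u),\rho(v))+d(\omega(u),\omega(v)).$$
On the terminals and on $V(\Gamma)$, the map $u\mapsto(\rho(u),\dots,\rho(u),\omega(u))$ preserves $m$. Extend it by (2.3) to a map $(\rho_1,\dots,\rho_K)$. The cost inequality follows.

Also $\sum_jd(\rho_j(v),\rho(v))\le m(v,\rho(v))<K$. So some $\rho_j(v)$ equals $\rho(v)$. As all $\rho_j(v)$ lie in one cell, they all belong to $L_{\rho(v)}$. •

Suppose that terminals $x_1,\dots,x_n$ of a network $G$ are placed at $p$. For $\xi\in L_p^n$, let $G[\xi]$ be the network over $\Gamma^*$ in which each $x_i$ is moved to $\xi_i$. The invariant mentioned in the Introduction is as follows.

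**Statement 2.5.** *Fix a potential $\rho$ in $\Gamma$ and $\xi,\eta\in L_p^n$. Let $\sigma$ be a routing that fits $\rho$, joins no two of the $x_i$, and has value $\tau$ in each of $G[\xi]$, $G[\eta]$. Let $t_i$ be the type at $p$ of the terminal joined to $x_i$, and let $\{t_i,z_i\}$ be straight for $\xi_i,\eta_i$. Then $\sum_iH_{\xi_i\eta_i}(z_i)$ is the same for all such choices of $\sigma,z_1,\dots,z_n$.*

*Proof.* By subdividing edges of $G$, we may assume that $\rho$ maps the ends of each edge to equal or adjacent nodes of $\Gamma$. Since $\rho$ is optimal, Statement 2.4 gives optimal potentials $\alpha$ of $G[\xi]$ and $\beta$ of $G[\eta]$ that are near $\rho$. Let $H_v,\delta_v$ be the functions associated with $\alpha(v),\beta(v)$. We apply them to nodes of $\Gamma^*$ through their types at $\rho(v)$.

Prolong the trail at $x_i$ by one step to $z_i$. Every open trail now has fixed ends in $\Gamma^*$ and is geodesic under each of $\rho,\alpha,\beta$. So at each node of $G$ on it, the types of its ends form a straight pair.

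Consider trails from $s$ to $t$ and from $s'$ to $t'$, possibly in different routings, that both traverse an edge $e$ from $v$ to $w$. We show that
$$H_v(t)-H_v(t')=H_w(t)-H_w(t').\tag{2.6}$$
The corresponding equality holds for $\delta$, because $\delta_v(t)-\delta_w(t)$ is the $\alpha$-length of $e$ minus its $\beta$-length. Replacing $t,t'$ by $s,s'$ changes the sign of both $H$ and $\delta$.

First let $\rho(v)=\rho(w)$. If $\alpha$ and $\beta$ also agree at $v$ and $w$, then (2.6) is trivial. Otherwise $e$ has positive length under one of them, whence
$$d(s,s')+d(t,t')<d(s,t)+d(s',t').$$
By Statement 2.2(ii), the types of $s,s'$ meet or those of $t,t'$ meet. This pair conflicts at $v$ if and only if it conflicts at $w$. Statement 2.3 gives (2.6).

Next let $\rho(v)\rho(w)$ be an edge of $\Gamma$. It is a common leg of the types $F,F'$ of $t,t'$ at $\rho(v)$, and of the types of $s,s'$ at $\rho(w)$. Either neither pair conflicts, and both sides of (2.6) vanish, or both pairs conflict.

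In the latter case $\langle F',x\rangle>\langle F,x\rangle$ for some $x\in\{\alpha(v),\beta(v)\}$. Straightness then makes the type of $s$ at $\rho(v)$ meet $F'$. Indeed, if $x$ is a leg, that type contains $x$. If $x$ is a line disjoint from $F$, it equals $x$. Otherwise $x=F'$, and the type meets $x$.

By Statement 2.2(iii), $s$ has type $F'$ at $\rho(w)$. Similarly $s'$ has type $F$ there. Both sides of (2.6) are therefore $-2$ if $F\to F'$, and $2$ otherwise.

Thus $\kappa(e)=H_w(t)-H_v(t)$ depends neither on the trail nor on its direction. Put $\kappa(e)=0$ on the edges of closed trails. This is consistent, since such edges have length zero under $\rho,\alpha,\beta$. Summing along the trails of $\sigma$ gives $\sum_e\kappa(e)=\sum_iH_{\xi_i\eta_i}(z_i)$. •

## 3. Proof of the theorem

We first prove the positive part of Theorem 1.2. It suffices to treat networks, by the following standard reduction. Replace each edge $e$ by $c(e)$ parallel edges, and each terminal by terminals of degree 1 at the same place.

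Now replace an inner node of degree $2n\ge6$ by $2n$ wires. Pass them through enough switches (nodes of degree 4) to realize every permutation, and end them in pairs at $n$ nodes of degree 2. Contracting the gadget shows that $\nu$ does not increase. Also $\tau$ does not decrease. Indeed, averaging over the permutations shows that the wires cost at least as much as a star centred at the best of the $n$ end nodes.

Suppose that $\nu<\tau$ for some network $G$ over some co-oriented frame $\Gamma$. Among all such pairs, choose one with the fewest nodes of degree 4. Subject to this, minimize the number of *inner edges*, those with no terminal end. We may suppress the nodes of degree 2.

Some inner node $y$ is adjacent to a terminal $s$, since otherwise $\nu=\tau$. Choose an optimal potential $\rho$ in $\Gamma$ with $p=\rho(y)$ as close to $s$ as possible. No routing fits $\rho$. Write $L=L_p$, and let $h$ be the type of $s$. Types are taken at $p$.

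We use two kinds of smaller networks. Let $e_1,e_2,e_3$ be the edges at $y$ other than $sy$.

* $G_y$ is obtained by deleting $s$ and $y$ and attaching each $e_i$ to a new terminal $x_i$.
* For an inner edge $e=yy'$, $G_e$ is obtained by replacing $e$ with edges $yx_1$ and $x_2y'$, where $x_1,x_2$ are new terminals.

The new terminals are placed at $p$. Then $\rho$ is optimal in each of these networks.

Let $G'$ be one of them. For a routing $\sigma$ of $G'$ that fits $\rho$, let $\varphi_\sigma(\xi)$ be the change in its value when the new terminals are moved to $\xi$. If $x_i$ is joined to an old terminal of type $t_i$, its trail contributes $b_{t_i}(\xi_i)$. A trail joining $x_i$ to $x_j$ contributes $d(\xi_i,\xi_j)$. Hence
$$\varphi_\sigma(\xi)=\sum_i\operatorname{rk}\xi_i-2N_\sigma(\xi),$$
where these trails contribute $\langle t_i,\xi_i\rangle$ and $\langle\xi_i,\xi_j\rangle$, respectively, to $N_\sigma(\xi)$. Put $\varphi=\max_\sigma\varphi_\sigma$.

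**Claim 1.** *$\varphi(\xi)=\tau(G'[\xi])-\tau(G'[0])$. For any coordinatewise chain $\xi^1\subseteq\dots\subseteq\xi^n$, one routing attains all the maxima $\varphi(\xi^j)$.*

*Proof.* We prove a more general assertion by induction on $n$. Let $A_0,\dots,A_n$ place the terminals of $G'$ in the subdivision of any co-orientable frame, with $A_0(u)\subseteq\dots\subseteq A_n(u)$ for every terminal $u$. Then one routing has value $\tau$ for all these placements.

For $n=0$ this follows from the minimality of $G$. For $n>0$, the intervals $[A_0(u),A_j(u)]$, $1\le j\le n$, give a shorter chain in the next subdivision. Take a routing supplied by induction. By (2.4), its value at $[A_0,A_j]$ is the sum of its values at $A_0$ and $A_j$, whereas $\tau([A_0,A_j])\ge\tau(A_0)+\tau(A_j)$. So it has value $\tau$ at both.

Apply the assertion to the chain $0\subseteq\xi^1\subseteq\dots\subseteq\xi^n$. •

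The optimality of $\rho$ in $G$ now gives, for all $x\in L$,
$$\varphi(x,x)\ge0\ \text{ in }G_e,\qquad b_h(x)+\varphi(x,x,x)\ge0\ \text{ in }G_y.\tag{3.1}$$
The second inequality is strict when $0\ne x\subseteq h$. Otherwise an optimal potential in $\Gamma^*$ places $y$ at $x$. By (2.4), it splits into two optimal potentials in $\Gamma$, one of which places $y$ closer to $s$ than $p$ is.

If a routing of $G_y$ fits $\rho$ and joins no two new terminals, we call its sequence of types $(t_1,t_2,t_3)$ a *triple*. For a triple, put $g_i=\langle t_i,h\rangle$ and $g=(g_1,g_2,g_3)$.

**Claim 2.** *We may assume that $h$ is a line and that, for each leg $m$ of $h$, there is a triple with $g_1+g_2+g_3\le1$ none of whose members contains $m$.*

*Proof.* If $h$ is a line, apply Claim 1 to $(m,m,m)\subseteq(h,h,h)$. The strict inequalities give a routing with $N_\sigma(m,m,m)=0$ and $N_\sigma(h,h,h)\le1$. The first equality implies that it joins no two new terminals.

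If $h$ is a leg, the same argument gives a triple with $g=0$. If $h=0$, any routing of $G_y$ that fits $\rho$ gives such a triple: if it joined two new terminals, it would extend to a routing of $G$ fitting $\rho$.

In these two cases, use Statement 2.1 to enlarge $h$ to a new line by adding legs that lie in no other line. Move $s$ to the sink of the new folder. By Statement 2.2(ii), exactly the same trails are geodesic under $\rho$ as before. So an optimal fractional multiflow still certifies that $\rho$ is optimal, and still no routing fits $\rho$. The triple with $g=0$ serves for all $m$. •

The closeness of $p$ to $s$ will not be used again.

Say that $x\in L$ *covers* a pair $(t,t')$ if $\langle t,x\rangle+\langle t',x\rangle>\operatorname{rk}x$. This means that $x$ is a common leg of $t,t'$, or that $x$ is a line equal to one of them and meeting the other.

**Claim 3.** *Every routing of $G_y$ that fits $\rho$ gives a triple. There are $a_1,a_2,a_3\in L$ such that all triples satisfy*
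$$g_i+\langle t_j,a_i\rangle+\langle t_{j'},a_i\rangle>\operatorname{rk}a_i\qquad(\{i,j,j'\}=\{1,2,3\}).\tag{3.2}$$
*In particular, if $g_i=0$, then $a_i$ covers $(t_j,t_{j'})$, and $t_j$ meets $t_{j'}$.*

*Proof.* Split $y$ into two nodes of degree 2, the first incident with $sy$ and $e_1$. The new network satisfies $\nu=\tau$, and no routing of it fits $\rho$. So $\rho$ is not optimal for it. By Statement 2.4, some potential near $\rho$ is cheaper. Let it place the two nodes at $a'$ and $a_1$.

Then $b_h(a')+\varphi_\sigma(a',a_1,a_1)<0$ for every $\sigma$. Since $d(h,a')=b_h(a')+2$, we obtain $\varphi_\sigma(h,a_1,a_1)<2$. That is, $N_\sigma(h,a_1,a_1)>\operatorname{rk}a_1$. Define $a_2,a_3$ in the same way. This proves (3.2). By Claim 2, no $a_i$ is $h$ or a leg of $h$.

Suppose that some $\sigma$ joins $x_2$ to $x_3$. Its inequalities for $a_2,a_3$ say that both cover $(t_1,h)$. So $a_2=a_3=t_1$ is a line meeting $h$ in a leg $m$. The triple given by Claim 2 for $m$ has $g_2=0$ or $g_3=0$. By (3.2), this line is one of its members. But none of them contains $m$, a contradiction. •

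In particular, there is no loop at $y$.

Let $e$ be an inner edge at $y$. A routing of $G_e$ that fits $\rho$ joins $x_1,x_2$ to old terminals whose types meet. Otherwise, restoring $e$ would give a routing of $G$ that fits $\rho$. Let $S(e)$ be the set of these pairs of types. A subset of $L$ *covers* $S(e)$ if each pair is covered by one of its members.

**Claim 4.** *None of the following sets covers $S(e)$:*

(a) *a set with one member;*

(b) *$\{u,k,\ell\}$, where $u,k$ are distinct meeting lines and $\ell$ is a leg of $k$ outside $u$;*

(c) *$\{u,o,k,k\cap o,k',k'\cap o\}$, where $u,o$ are disjoint lines and each of $k,k'$ is a line meeting both. Here $k'$, or both $k$ and $k'$, may be absent.*

*Proof.* Part (a) follows from (3.1). In (b), use Statement 2.1 to add a line $o$ consisting of $\ell$ and a new leg. This reduces (b) to (c).

In (c), as long as fewer than two lines meet both $u$ and $o$, add a line with one new leg in $u$ and one new leg in $o$. Each addition satisfies the hypothesis of Statement 2.1. These extensions keep $\rho$ optimal and do not change $S(e)$. So it suffices to refute the assumption that $S(e)$ is covered by the four lines and four shared legs of a quadrangle $\Sigma$.

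By (1.2), we can label the lines of $\Sigma$ by $(\pm1,\pm1)$ so that each arrow increases one coordinate. Label each of the four legs by the mean of its two lines, and label $0$ by $(0,0)$. For a line $z$ of $\Sigma$ and any labelled $x$, we then have $-b_z(x)=z\cdot x$.

Call a pair $z=(z_1,z_2)\in\{\pm1\}^4$ of lines of $\Sigma$ *feasible* if some $(t_1,t_2)\in S(e)$ has $t_i\cap z_i=\emptyset$ for $i=1,2$. In that case $b_{t_i}\ge-b_{z_i}$, so $\varphi(\xi)\ge z\cdot\xi$ for $\xi\in\{0,\pm1\}^4$.

We identify $z$ with its set of positive coordinates. Let $I=\{1,2\}$ index the first coordinates of $z_1,z_2$, and $J=\{3,4\}$ the second coordinates. We establish three properties.

(3.3) *No two-element set other than $I,J$ is feasible.*

Such a set has $z_2=-z_1$. Each of the four legs lies in $z_1$ or $z_2$, so it cannot cover the corresponding pair $(t_1,t_2)$. If a line of $\Sigma$ covers the pair and equals, say, $t_1$, then it is $z_2$ and meets $t_2$. This is also impossible.

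(3.4) *Each edge of the convex hull $B$ of the feasible vectors changes at most two coordinates. Moreover, $B$ contains a point with $z_1+z_2=0$.*

Let $t\in L$, and let $\ell\subset k$ be a leg and a line of $\Sigma$. There is a line $z$ of $\Sigma$, disjoint from $t$, with $b_t=-b_z$ at both $\ell$ and $k$. Using (2.5), one checks that the following choices work:

* $z=k$, if $t\cap k=\emptyset$;
* the other line through $\ell$, if $t$ meets $k$ and $\ell\notin t$;
* the neighbour of $k$ that avoids $\ell$, if $\ell\in t\ne k$;
* $z=-k$, if $t=k$.

Together with Claim 1, this shows that for each chain in $\{0,\pm1\}^4$, one feasible $z$ satisfies $z\cdot\xi=\varphi(\xi)$ along the whole chain. So the support function of $B$ extends $\varphi$, and it is linear on each chamber of the arrangement of hyperplanes $x_i=0$, $x_i=\pm x_j$. Every edge of $B$ is therefore normal to one of these hyperplanes. By (3.1) and linearity, the support function is nonnegative at $(x,x)$ for all $x\in\mathbb R^2$. Separation gives the second assertion.

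(3.5) *If $z\subset z'$ are feasible and $|z'-z|=2$, then one of the two intermediate sets is feasible.*

Suppose that both intermediate sets $\xi,\eta$ are infeasible. Then $\varphi(\xi),\varphi(\eta)\le2$. On the other hand, each of $z,z'$ has inner product $2$ with each of $\xi,\eta$. So the routings that make $z,z'$ feasible are optimal at both $\xi$ and $\eta$, and their types form straight pairs with $z_i$ and $z'_i$, respectively. By Statement 2.5,
$$\sum_i\bigl(H_{\xi_i\eta_i}(z'_i)-H_{\xi_i\eta_i}(z_i)\bigr)=0.$$
If both lines change, we have a conflict $z_i\to z_i'$ for each $i$. If only $z_i$ changes, we have two conflicts $z_i\to\xi_i\to z'_i$. In either case Statement 2.3 makes the sum equal to $4$. This proves (3.5).

Now intersect $B$ with the hyperplane where the coordinates sum to zero. Each vertex of the section is a feasible two-element set, or the midpoint of an edge from a singleton to a three-element set containing it. Suppose that $I$ is infeasible. By (3.3) and (3.5), each vertex is then $J$, or a midpoint of sets $z\subset J\subset z'$. At all such points the coordinates in $I$ have negative sum, contrary to (3.4). So $I$ is feasible, and so is $J$.

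The first part of (3.4) gives the exchange property of delta-matroids (cf. [3]). Namely, if $z,z'$ are feasible and $i\in z\triangle z'$, then $z\triangle\{i,j\}$ is feasible for some $j\in z\triangle z'$, possibly $j=i$. To see this, express the vector from $z$ to $z'$ as a nonnegative combination of edges of $B$ at $z$.

Apply this to $I,J$, once with $i=1$ and once with $i=3$. By (3.3) and (3.5), a singleton in $I$ and a three-element set containing $I$ are feasible. By symmetry, let them be $\{2\}$ and $\{1,2,3\}$. Apply the property again to $\{1,2,3\},J$ with $i=1$. Then one of $\{2,3\}$, $\{3\}$, $\{2,3,4\}$ is feasible. The first contradicts (3.3). The other two contradict (3.3) and (3.5), because $\{3\}\subset\{1,2,3\}$ and $\{2\}\subset\{2,3,4\}$. •

It remains to find a cover forbidden by Claim 4. Suppose that $e_3$ is inner. According to the pairing at $y$, each member of $S(e_3)$ comes from a triple in one of three ways:

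* *kind 0:* $(h,t_3)$, where $g_3>0$ and $t_1\cap t_2=\emptyset$;
* *kind 1:* $(t_2,t_3)$, where $g_1=0$;
* *kind 2:* $(t_1,t_3)$, where $g_2=0$.

These kinds are covered by $h,a_1,a_2$, respectively. The same description applies to $e_1,e_2$ after permuting indices. Note that $e_i$ is inner whenever two triples differ in $t_i$.

**Claim 5.** *Some triple has $g=0$.*

*Proof.* Suppose not. Applying Claim 2 twice, we get triples $\sigma,\sigma'$ with $g_1+g_2+g_3=1$ whose members $k,k'$ meet $h$ in different legs. Number the edges so that $k$ is the third member of $\sigma$, and $k'$ is the third or first member of $\sigma'$.

By (2.5), $k\cap k'=\emptyset$. Since $g_2=0$ in both triples, $a_2$ covers the first and third members of each. So $a_2$ is neither a leg nor one of $k,k'$. It is a line $o$, disjoint from $h$, that meets $k$ and $k'$. Thus $hkok'$ is a quadrangle, and
$$\sigma=(o,t,k),\qquad \sigma'=(o,t',k')\ \text{ or }\ (k',t',o).$$
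Here $t,t'$ are disjoint from $h$, $t$ meets $k$, and $t'$ meets $k'$.

Both triples minimize $N$ at $(h,h,h)$, by our assumption. Both also minimize $N$ at $(o,h,o)$, by (3.2). Apply Statement 2.5, taking $z_i=h$ for the members $o,t,t'$, $z_i=k'$ for $k$, and $z_i=k$ for $k'$. It gives $H_{ho}(k)=H_{ho}(k')$. So $h\to k$ if and only if $h\to k'$.

If a third line $u\ne h,o$ met both $k$ and $k'$, then (1.2) would give
$$h\to k\iff k'\to o\iff u\to k\iff k'\to h,$$
a contradiction. Hence

(3.6) only $h$ and $o$ meet both $k$ and $k'$.

Suppose that $\sigma'=(o,t',k')$. Then $a_1$ covers $(t,k)$ and $(t',k')$. So $a_1=t=t'$, and this line is $o$ by (3.6). Now $\{h,o\}$ covers $S(e_3)$, contrary to Claim 4.

So $\sigma'=(k',t',o)$, and both $e_1,e_3$ are inner. Since $a_1$ covers $(t,k)$, it is $k$, the leg $t\cap k$, or the line $t$. By Claim 4 for $e_3$, it is none of $k$, $k\cap o$, $o$. Inequality (3.2) for $\sigma'$ gives
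$$\langle t',a_1\rangle+\langle o,a_1\rangle\ge\operatorname{rk}a_1.$$
If $a_1\subseteq t'$, then $t'$ meets $k$, so $t'=o$ by (3.6), which was excluded. Hence $a_1$ is not a leg, and $a_1=t\neq o$ is a line meeting both $o$ and $t'$. By symmetry, $t'\ne o$ is a line meeting $o$. Three applications of (2.5) give
$$k\cap o=t\cap o=t'\cap o=k'\cap o.$$
This contradicts $k\cap k'=\emptyset$. •

Fix a triple $(u_1,u_2,u_3)$ with $g=0$. Its members meet pairwise, so they have a common leg $\ell$. Each $a_i$ is contained in one of them, and so is disjoint from $h$. If $a_3\neq\ell$, let $w\in\{u_1,u_2\}$ be the line containing $a_3$ and $\ell$. We use the following observation, which holds for any numbering of the edges.

(3.7) If a triple has $g_3=0$ and $\ell\notin t_i$ for some $i\in\{1,2\}$, then $a_3\ne\ell$, and $w$ is the only member of $L$ that contains $\ell$ and meets $t_i$.

Indeed, $t_i$ meets $a_3$, and (2.5) applies.

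Call a leg $m\notin h$ *free* if no line through it meets $h$. Otherwise there is exactly one such line, denoted by $k(m)$.

**Claim 6.** *The edges $e_1,e_2,e_3$ are inner.*

*Proof.* Suppose that $e_3$ is not. Then all triples have $t_3=u_3$, and $a_3$ covers $(t_1,t_2)$ in each. By (3.1), no leg of $u_3$ lies in all members of all triples. So $a_3$ is not a leg of $u_3$, and some triple has, say, $\ell\notin t_1$. Thus $e_1$ is inner.

If $a_3=u_3$, then $\{h,u_3\}$ covers $S(e_1)$, contrary to Claim 4. Hence $w\ne u_3$.

Take any triple with $\ell\notin t_1\cap t_2$; by symmetry let $\ell\notin t_1$. By (3.7), $t_1$ is disjoint from $u_3$, so $g_2>0$. Neither $t_1$ nor $t_2$ is $w$. Therefore $a_3$ is a leg, and it lies in both. As $t_2\ne w$, we get $\ell\notin t_2$, and then $g_1>0$ as before. So $t_1=t_2=k(a_3)$.

In every other triple, $t_1$ contains $\ell$ and $a_3$, so $t_1=w$. Thus the meeting lines $w,k(a_3)$ cover $S(e_1)$, contrary to Claim 4(b). •

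We may number the edges so that $a_1,a_2$ are both legs or both lines. In each of the resulting cases we obtain a cover of $S(e_3)$ forbidden by Claim 4.

*Case 1: $a_1,a_2$ are distinct legs.* Every triple with $g=0$ has $t_3=o$, the line through $a_1$ and $a_2$. If $a_i$ is free, then every pair of kind $i$ comes from a triple with $g=0$, and so is covered by $o$. If $a_i$ is not free, it equals $k(a_i)\cap o$. This gives a cover as in (c).

*Case 2: $a_1=a_2$ is a leg $m$.* If $m$ is not free, then $\{h,k(m),m\}$ is a cover as in (b). Let $m$ be free, and consider a triple giving a pair of kind 0. Then $m\notin t_3$, so (3.2) gives $g_1,g_2>0$. Hence $m\notin t_1\cup t_2$, and (3.2) now gives $t_1=t_2=h$. But $t_1,t_2$ are disjoint. So kind 0 does not occur, and $\{m\}$ is a cover as in (a).

*Case 3: $a_1=a_2$ is a line.* Then $\{h,a_1\}$ is a cover as in (c).

*Case 4: $a_1,a_2$ are distinct lines.* Both contain $\ell$. Since they are disjoint from $h$, every triple satisfies $g_1+\langle t_1,a_2\rangle\le2$ and $g_2+\langle t_2,a_1\rangle\le2$. Adding (3.2) for $i=1,2$ then gives
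$$\langle t_3,a_1\rangle+\langle t_3,a_2\rangle\ge2.$$
By (2.5), $\ell\in t_3$ in every triple. If $\ell$ is free, kind 0 does not occur, and $\{a_1,a_2\}$ is a cover as in (b).

Let $\ell$ not be free. Suppose that a pair of kind 1 is not covered by $\ell$. Then $\ell\notin t_2$, so $t_3=a_1$ and $g_3=0$. By (3.7), $a_1=w$. Likewise, a pair of kind 2 not covered by $\ell$ forces $a_2=w$. These cannot both happen. So $\{h,\ell,a_i\}$ is a cover for some $i$. It is as in (c), because $\ell=k(\ell)\cap a_i$.

This proves the positive part of the theorem. The negative part follows from the next claim, whose hypothesis on types holds for $T=V(\Gamma)$. The construction extends the familiar ring-shaped examples for $K_3+K_3$.

**Claim 7.** *Let $\Gamma$ be a frame that is not co-orientable, and let $\mu$ be the restriction of $d^\Gamma$ to $T\subseteq V(\Gamma)$. Suppose that at every node, each line is the type of some terminal. Then some instance of (1.1) with integer capacities has no half-integer optimal solution.*

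*Proof.* Since the constraints (1.2) are inconsistent, they link some ordered pair of folders to its reverse. So there are adjacent folders $F_i,F_i'$ for $i\in\mathbb Z$, and a number $n>0$, such that

* $F_{i-1}F'_{i-1}F'_iF_i$ is a quadrangle at a node $p_i$, and
* $(F_{i+n},F'_{i+n})=(F'_i,F_i)$.

The common edge $\varepsilon_i$ of $F_i,F_i'$ contains $p_i$ and $p_{i+1}$. Call $i$ a *turn* if $p_i=p_{i+1}$.

Suppose that $i$ is not a turn. A terminal of type $F_{i-1}$ at $p_i$ is then farther from $p_{i+1}$ than from $p_i$. By Statement 2.2(iii), it has type $F_i$ at $p_{i+1}$. The same holds with primes. As $\Gamma$ is finite, turns exist. We assume that $0$ is one.

For each turn $i$, choose terminals $s_i,s'_i$ of types $F_i,F'_i$ at $p_i$, with $(s_{i+n},s'_{i+n})=(s'_i,s_i)$. Let $i<j$ be consecutive turns. Then $s_i$ has type $F_{j-1}$ at $p_j$. This line meets $F_j$ and is disjoint from $F'_j$. Hence the sequence
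$$s_i,\ \varepsilon_i,\ p_{i+1},\ \dots,\ p_j,\ \varepsilon_j,\ s'_j\tag{3.8}$$
is geodesic, and it ceases to be so when $s_j'$ is replaced by $s_j$. The same holds with primed and unprimed terminals exchanged.

Take an inner node $y_i$ for each turn modulo $n$, and join consecutive ones to form a ring. Join each $y_i$ to $s_i$ and $s'_i$. Finally, replace the edge $y_0s'_0$ by a new inner node $z$ joined to $y_0,s_0,s'_0$. All edges have unit capacity; parallel edges may be merged.

Place $y_i$ at $\varepsilon_i\in V(\Gamma^*)$. Place $z$ at a median in $\Gamma$ of $s_0$, $s_0'$ and the end of $\varepsilon_0$ other than $p_0$. This median differs from $s_0$ and $s_0'$, since neither of $F_0,F_0'$ contains the other. So all edges have positive length.

For consecutive turns $0\le i<j\le n$, send $3/4$ from $s_i$ to $s'_j$ and $1/4$ from $s'_i$ to $s_j$ along the ring edge $y_iy_j$. At $y_0=y_n$ this requires $3/2$ from $s_0$ and $1/2$ from $s_0'$. Let $1/2$ of each pass through $z$, and send a further $1/2$ along $s_0zs_0'$. This multiflow saturates all edges and uses only geodesic paths. So both it and the potential are optimal.

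Consequently every optimal multiflow saturates all edges and uses only geodesic paths. Split its paths at intermediate terminals. By (3.8), no path uses both ring edges at $y_j$, since the corresponding shortest walk would visit $p_j$ twice. So the flow on the two ring edges at $y_j$ fills the other two edges there.

On $y_iy_j$ there is some amount $\lambda$ from $s_i$ to $s_j'$, and $1-\lambda$ from $s_i'$ to $s_j$. Saturation of the terminal edges makes $\lambda$ the same on all ring edges. Saturation at $z$ puts $1/2$ on each pair of its three edges. As $s'_n=s_0$, we obtain $2\lambda=3/2$. Thus $\lambda=3/4$, and the multiflow is not half-integer. •

This completes the proof of Theorem 1.2. ••

## 4. Algorithm

Let $\mu$ embed in a co-orientable frame, and let $c$ be inner Eulerian. Section 3 allows any placement of the terminals in the frame, so $\nu=\nu^*$. The splitting-off scheme of [13] then finds an integer optimal multiflow. The frame need not be known.

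Make $G$ complete by adding edges of capacity zero, and treat the inner nodes $x$ one at a time. For distinct $y,z\neq x$, let $c_\theta$ be obtained by subtracting $\theta$ from $c(xy)$ and $c(xz)$ and adding $\theta$ to $c(yz)$. The function $\nu^*(c_\theta)$ is nonincreasing. Find the largest $\theta$ for which $c_\theta\ge0$ and $\nu^*(c_\theta)=\nu^*(c)$, and replace $c$ by $c_{\lfloor\theta\rfloor}$. The capacities remain inner Eulerian.

One linear program determines $\theta$. Write (1.1) with arc variables and with $\theta$ as an additional variable. The matrix has entries $0,\pm1$. Add $\epsilon\theta$ to the objective, where $1/\epsilon$ exceeds Hadamard's bound on the subdeterminants. Since $\mu$ is integral, this maximizes the multiflow value first and $\theta$ second. Tardos' algorithm [16] solves the program in strongly polynomial time.

Operations at $x$ commute and never increase $\nu^*$. So after one pass through the pairs $y,z$, no pair can be split off by a further unit.

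At that point at most one edge at $x$ has positive capacity. To see this, take an integer optimal multiflow. If one of its paths passed through $x$, the two edges it uses there could be split off. If none did, any two edges of positive capacity at $x$ could be split off. The remaining edge, if any, has even capacity and is unused, so $x$ can be deleted.

When only terminals remain, it is optimal to saturate each edge by a one-edge path. Undoing the operations recovers an integer optimal multiflow, and each reversed operation divides at most one path into two. In total $O(|V|^3)$ linear programs are solved, so the algorithm is strongly polynomial. For an arbitrary integer $c$, applying it to $2c$ gives a half-integer optimal multiflow.

## 5. Generalizations and open problems

To pass from frames to arbitrary metrics, we need the hypothesis of Claim 7.

**Statement 5.1.** *Let $\Gamma$ have the fewest nodes among the frames in which $\mu$ embeds. Then at every node of $\Gamma$, each line is the type of some terminal.*

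*Proof.* Identify $T$ with its image. Let $F$ be a folder at $p$, and let $x$ be opposite to $p$ in a 4-circuit of $F$. Among the shortest paths containing $p$ and $x$, take one of maximum length. Let its ends be $p',x'$, with the nodes in the order $p',p,x,x'$. Then $x'$ has type $F$ at $p$.

Suppose that $x'\notin T$. By maximality and bipartiteness, decreasing $d^\Gamma(p',x')$ by 2 leaves a metric with even triangles, unchanged on $T$. By (2.3), some map $V(\Gamma)\to V(\Gamma)$ fixes $T$, increases no distance, and decreases at least one. It is not a permutation. An idempotent power of it has as its image a proper isometric subgraph containing $T$. Such a subgraph is a frame, a contradiction. •

*Proof of Theorem 1.3.* The implication (iii)⇒(i) was proved in Section 3. Doubling the capacities gives (i)⇒(ii).

Suppose that (ii) holds. By the result of [12, 7] quoted in the Introduction, $\mu$ embeds in a frame. Take a smallest one. By Statement 5.1 and Claim 7, it is co-orientable. ••

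The class in Theorem 1.3 cannot be described by conditions on a bounded number of points.

**Statement 5.2.** *For each $n\ge4$, there is a minimizable graph metric that violates* (i) *in Theorem 1.3, although all its submetrics on fewer than $n$ points satisfy* (i).

*Proof.* Let $M$ be the circuit of length $2n$ together with its $n$ long diagonals. Its 4-circuits are those formed by consecutive diagonals. Going through all of them reverses a diagonal, so $M$ is not orientable. By Example 2 and Theorem 1.2, the metric of $\Gamma_M$ violates (i).

Each diagonal corresponds to three nodes of $\Gamma_M$, and these sets of nodes are disjoint. A set of fewer than $n$ nodes therefore avoids the three nodes of some diagonal $e$. It has the same distances in $\Gamma_{M-e}$. Since $M-e$ is orientable, this frame is co-orientable. •

We end with three questions.

1. Which weights $\mu$ that are not metrics, in particular which 0–1 weights, always admit half-integer optimal multiflows?
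2. Can condition (iii) be tested in time polynomial in the binary size of $\mu$? The frame in Statement 5.1 may be exponentially large.
3. Is there a purely combinatorial strongly polynomial algorithm that finds the integer multiflows of Theorem 1.3?
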